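# Finite Dimensional Matching Needs Between $2n-3$ and $2n$ Time Points for Smooth Elliptic Diffusions with $n$ Hidden Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite Dimensional Matching (FDM) trains a generative model of a stochastic process by scoring its joint law at two random times. Zhang, Viktorov, Jung and Pitler proved that this score is strictly proper for continuous Markov processes, and proposed hidden Markov models as the next case. We determine, to within an additive constant of three, how many time points are needed for diffusions with $n$ hidden regimes. The drift, volatility and switching rates may depend on time and position. We assume that they are smooth and bounded with bounded derivatives, and that the noise is uniformly elliptic. We prove that the marginals at $2n$ times determine the path law, with no rank, separation or genericity condition. The $2n$-time score is therefore strictly proper on this class. For every $n\ge3$, we construct two such models with different path laws that agree at every choice of $2n-4$ times. No fixed number of times suffices if the regime can be redrawn at prescribed instants, or if it is replaced by one continuous hidden coordinate.

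## 1 Introduction

A Neural SDE is a stochastic differential equation whose coefficients are neural networks (Kidger et al., 2021). Training one requires an objective that compares two laws on path space. Signature kernel scores do this by comparing whole paths, at a cost that is quadratic in the number of discretization steps (Issa et al., 2023).

Zhang et al. (2025) introduced a cheaper objective, *Finite Dimensional Matching* (FDM), which compares the joint laws at two random times. Their main theorem says that this loses no information when both processes are continuous and Markov. Many models violate this hypothesis. The output of a Neural SDE is a projection of a latent state, and prices are often modeled with unobserved market regimes. Zhang et al. name hidden Markov models as a direction for future work. They also describe an estimator that uses more than two timestamps, which raises the question of how many are needed.

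It is not clear in advance that any finite number is enough. A hidden state can store the parity of many past events, and that parity is invisible unless every event is observed. With this device, four hidden states defeat every fixed number of timestamps, provided that the state can be redrawn at prescribed instants. We show that bounded switching rates rule this out for smooth elliptic diffusions. The number of timestamps is then governed by the number of regimes alone.

Our contributions are the following. The first two concern models with smooth, bounded coefficients, bounded derivatives and uniformly elliptic noise (Definition 1).

- **Upper bound.** A diffusion with $n$ hidden regimes and one with $n'$ hidden regimes have the same law if their $(n+n')$-time marginals agree (Theorem 4).
- **Lower bound.** For $n\ge3$, two $n$-regime diffusions can have the same $(2n-4)$-time marginals and different laws (Theorem 5). The least sufficient number of times thus lies between $2n-3$ and $2n$.
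- **Limits of the extension.** No fixed number of times suffices for four regimes with instantaneous redraws (Proposition 8), or for smooth elliptic latent SDEs with one hidden coordinate (Theorem 9).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the upper bound and the resulting training objective. Section 5 gives the lower bounds, and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2 Related Work

Table 1 places our results among earlier ones.

**Table 1.** Number of times whose joint marginals determine the law within a class.

| Class | Number of times | Reference |
|---|---|---|
| Continuous Markov processes | $2$ suffice | Zhang et al. (2025) |
| Time-homogeneous, discrete-time hidden Markov models with $n$ states | $2n-1$ consecutive times suffice | Paz (1971) |
| All continuous processes | no finite number | Föllmer et al. (2000) |
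| Smooth elliptic diffusions with $n$ hidden regimes | between $2n-3$ and $2n$ | Corollary 6 |
| Smooth elliptic SDEs with one hidden coordinate | no finite number | Theorem 9 |

### 2.1 Scoring Rules for Processes

Gneiting and Raftery (2007) survey proper scoring rules. The closest work to ours is Zhang et al. (2025), from which we take the time-averaged score and its multi-timestamp estimator. In the negative direction, Föllmer et al. (2000) construct, for every $k$, a process that is not Brownian but has the $k$-time marginals of Brownian motion. Their result places no bound on the hidden state.

### 2.2 Hidden Markov Models

Deciding the equivalence of two hidden Markov models from short strings is a classical problem (Blackwell and Koopmans, 1957; Paz, 1971). Darwin and Kiefer (2020) treat continuous emissions. The classical proof builds an increasing chain of subspaces of $\mathbb R^{n+n'}$, and we borrow this dimension count. That proof needs time homogeneity, because it reuses the same matrices at every step. Without homogeneity, invertible transitions can play a similar role. This idea appears in the low-support results for invertible branching programs of Agrawal et al. (2015).

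Neither argument applies directly here. The observed position feeds back into the dynamics, so the relevant spaces are infinite dimensional, and new behavior can appear in any small region of space and time. We replace the subspaces by vector bundles. We replace invertibility by unique continuation and backward uniqueness for parabolic systems (Saut and Scheurer, 1987; Lions and Malgrange, 1960), used through their classical duality with approximate controllability.

A separate literature recovers the *parameters* of hidden Markov and switching models under nondegeneracy conditions (Allman et al., 2009; Gassiat et al., 2016; Balsells-Rodas et al., 2026). We ask only for the *observed law*, and impose no such conditions.

## 3 Preliminaries

**Notation.** Fix $T>0$ and $d\ge1$. We write $C_b^\infty$ for smooth functions that are bounded together with each of their derivatives, and $\mathbf 1$ for the all-ones vector. The law of a process $X$ is $\mathbb P_X$. For $\mathbf t\in[0,T]^k$, put $X_{\mathbf t}=(X_{t_1},\dots,X_{t_k})$. Two processes *agree to order $k$* if $X_{\mathbf t}$ and $X'_{\mathbf t}$ have the same law for every $\mathbf t\in[0,T]^k$.

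**Hidden regimes.** We use the standard switching diffusion model (Yin and Zhu, 2010).

**Definition 1.** An *$n$-regime diffusion* is the component $X$ of a Markov process $(X,M)$ on $\mathbb R^d\times\{1,\dots,n\}$ such that
$$dX_t=\mu(t,X_t,M_t)\,dt+\sigma(t,X_t,M_t)\,dW_t,$$
where $W$ is a Brownian motion and $M$ jumps from $i$ to $i'\neq i$ at rate $q_{ii'}(t,X_t)\ge0$. The functions $\mu,\sigma,q$ are $C_b^\infty$ in $(t,x)$, and $\sigma\sigma^\top$ is uniformly positive definite. The law of $(X_0,M_0)$ is arbitrary. We write $\mathcal R_n$ for the set of laws of such processes $X$.

Regimes may coincide on parts of space and time, and rates may vanish.

**Neural SDEs.** In Zhang et al. (2025), a Neural SDE is an affine image $X_t$ of the solution $Z_t\in\mathbb R^{d_z}$ of an SDE with Lipschitz coefficients. Its initial value is a function of a Gaussian vector. As in their discussion of sufficient capacity, we do not restrict the coefficients to a particular architecture.

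**Scoring rules.** We orient scores so that larger is better. A scoring rule $s(P,z)$ is *strictly proper* on a class of laws if, for each $Q$ in the class, $P\mapsto\mathbb E_{z\sim Q}\,s(P,z)$ has $Q$ as its only maximizer in the class. For the Gaussian kernel $\kappa$, the rule
$$s(P,z)=\mathbb E_{Z\sim P}\,\kappa(Z,z)-\tfrac12\,\mathbb E_{Z,Z'\sim P}\,\kappa(Z,Z')\tag{1}$$
is bounded and strictly proper on all laws on a Euclidean space (Gneiting and Raftery, 2007).

## 4 Finite Dimensional Matching with Hidden Regimes

### 4.1 Scoring Rule for Regime-Switching Diffusions

Let $s$ be a bounded, measurable, strictly proper scoring rule on $(\mathbb R^d)^k$.

**Definition 2.** The *FDM score of order $k$* is
$$\bar s_k(\mathbb P_X,y)=\mathbb E_{\mathbf t\sim U([0,T]^k)}\,s(\mathbb P_{X_{\mathbf t}},y_{\mathbf t}).$$
Its expectation over $y\sim\mathbb P_Y$ is denoted by $\bar S_k(\mathbb P_X,\mathbb P_Y)$.

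The next lemma is the order-$k$ form of an argument of Zhang et al. (2025).

**Lemma 3.** For continuous processes, $\bar S_k(\mathbb P_X,\mathbb P_Y)\le\bar S_k(\mathbb P_Y,\mathbb P_Y)$. Equality holds if and only if $X$ and $Y$ agree to order $k$.

*Proof.* By Fubini's theorem, the gap is the average over $\mathbf t$ of a nonnegative quantity that vanishes exactly when $\mathbb P_{X_{\mathbf t}}=\mathbb P_{Y_{\mathbf t}}$. Both laws are weakly continuous in $\mathbf t$. Equality for almost every $\mathbf t$ is therefore equality for every $\mathbf t$. ∎

Our main theorem is proved in Appendix A.

**Theorem 4.** Let $X$ be an $n$-regime diffusion and $X'$ an $n'$-regime diffusion. If they agree to order $n+n'$, then $\mathbb P_X=\mathbb P_{X'}$. In particular, $\bar s_{2n}$ is strictly proper on $\mathcal R_n$.

The case $n=n'=1$ is the two-time theorem of Zhang et al., restricted to smooth elliptic diffusions. The number of times does not depend on $d$, $T$ or the size of the coefficients.

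To see the idea, place the two models side by side, giving $N=n+n'$ regimes. The conditional expectation of a $j$-time statistic, given the present position and regime, is a vector in $\mathbb R^N$ at each point of space-time. These vectors span a subspace that varies from point to point.

Suppose that one more observation fails to increase the largest dimension of this subspace. The subspace is then invariant under the dynamics on some small open set. Unique continuation spreads the invariance across space, and backward uniqueness carries it through time. Neither step uses a further observation. Each useful observation thus adds a dimension, and there are only $N$ dimensions.

### 4.2 Training Objective

Take $B\ge2$ independent generated paths $x^i$, independent data paths $y^j$, and independent uniform time vectors $\mathbf t_j\in[0,T]^k$. For the rule (1), the multi-timestamp estimator of Zhang et al. reads, in our orientation,
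$$\hat S_k=\frac1{B^2}\sum_{i,j}\kappa\big(x^i_{\mathbf t_j},y^j_{\mathbf t_j}\big)-\frac1{2B(B-1)}\sum_{i\ne j}\kappa\big(x^i_{\mathbf t_j},x^j_{\mathbf t_j}\big).$$
It is unbiased for $\bar S_k$ and takes $O(kdB^2)$ operations once the paths are simulated. By Theorem 4, if model and data both lie in $\mathcal R_n$, then $k=2n$ makes the data law the only maximizer of the population objective. For fixed $n$, the cost remains linear in the number of discretization steps.

## 5 Lower Bounds

The results of this section produce exact agreement of marginals. They apply to every objective that sees the model only through its $k$-time marginals, whatever the scoring rule and the distribution of the timestamps.

### 5.1 Finitely Many Regimes

**Theorem 5.** For every $n\ge3$, there are two $n$-regime diffusions that agree to order $2n-4$ and have different laws. They can be chosen with $X_0=0$, with $\sigma=I$, and with drifts and rates that do not depend on $x$.

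**Corollary 6.** Let $k(n)$ be the least $k\ge1$ for which $\bar s_k$ is strictly proper on $\mathcal R_n$. For all $n\ge1$ and $d\ge1$,
$$2n-3\le k(n)\le2n.$$

The corollary follows from Lemma 3 and Theorems 4 and 5. Its lower bound is trivial for $n\le2$.

It is enough to prove Theorem 5 for $d=1$, since we can append independent Brownian coordinates. Our constructions use signals that leave no trace after they end. Fix disjoint closed intervals $I_1<\dots<I_m$ in $(0,T)$, called *windows*. Choose smooth functions $F_j$ supported in $I_j$, with $F_j(s_j)=1$ at some $s_j\in I_j$.

**Lemma 7.** Let $Y\in\mathbb R^m$ be independent of $W$, and let
$$X_t=W_t+\sum_{j=1}^mF_j(t)\,Y_j.\tag{2}$$
The $(m-1)$-time marginals of $X$ depend only on the laws of the proper subvectors of $Y$. The law of $X$ determines the law of $Y$.

*Proof.* Any $m-1$ times miss a window, which gives the first claim. The vector $(X_{s_j})_j$ is $Y$ plus an independent Gaussian vector. The Gaussian characteristic function has no zeros, which gives the second claim. ∎

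Let $M$ be a chain independent of $W$, with smooth rates that vanish on the windows. Let $Y_j=g_j(M_{s_j})$ for functions $g_j$ on the regimes. Then (2) is a regime diffusion with drift $\sum_jF_j'(t)g_j(M_t)$. To prove Theorem 5, we need two $n$-state chains that produce different laws for $2n-3$ bits, but the same law for every proper subset of the bits.

*Proof of Theorem 5 for $n=3$.* Start in regime 1 or 2 with equal probability, and let $Y_1$ indicate regime 1. Between the first two windows, let regimes 1 and 2 jump to regime 3 at a common rate of integral $\log2$. Let $Y_2$ indicate regime 3. Between the last two windows, let regime 3 jump to regime 1 at a rate of integral $\log2$. Let $Y_3$ indicate regime 1.

If $Y_2=0$, then $Y_3=Y_1$. If $Y_2=1$, then $Y_3$ is a fair bit independent of $Y_1$. Hence $Y_2$ is a fair bit that is independent of $Y_1$, and also independent of $Y_3$. Replacing $g_2$ by $1-g_2$ preserves the law of every pair and changes the law of the triple. Lemma 7 completes the proof. ∎

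The case $n\ge4$ is proved in Appendix B.

### 5.2 Instantaneous Redraws and Continuous Hidden States

Theorem 4 needs both the restriction to switching at bounded rates and the finiteness of the hidden state. The next two results are proved in Appendix C.

**Proposition 8.** Extend Definition 1 by allowing the regime to be redrawn at finitely many fixed times, according to arbitrary stochastic matrices. Then, for every $k$, there are two four-regime models that agree to order $k$ and have different laws.

**Theorem 9.** For every $k$, there is a uniformly elliptic SDE on $\mathbb R^2$ with $C_b^\infty$ coefficients, and two initial laws, with the following property. The first coordinates of the two solutions agree to order $k$ and have different laws. Each initial value is a smooth function of a standard Gaussian variable.

Thus no FDM score of fixed order is strictly proper on the class of Neural SDEs with one observed and one hidden coordinate. The coefficients in Theorem 9 depend on $k$.

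## 6 Conclusion, Limitations, and Future Work

For smooth elliptic diffusions with $n$ hidden regimes, FDM remains strictly proper with $2n$ timestamps, and at most three of these can be saved. With a continuous hidden coordinate, no fixed number works.

We have not determined which of the four remaining values equals $k(n)$. Our examples are time inhomogeneous, and both of their laws have hidden regimes. Fewer timestamps may suffice for homogeneous models, or when the data are Markov, where Theorem 4 gives $n+1$. All statements concern population objectives. We give no bound on the size of the score gap, and we do not treat unbounded or degenerate coefficients.

## Appendix A. Proof of Theorem 4

We prove a more general statement about parabolic systems and deduce Theorem 4 at the end.

### A.1 Setting

Consider the operator on $\mathbb R^N$-valued functions
$$L_t=\sum_{\alpha,\beta=1}^dA^{\alpha\beta}\partial_\alpha\partial_\beta+\sum_{\alpha=1}^dB^\alpha\partial_\alpha+Q,$$
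whose coefficients are $N\times N$ matrices in $C_b^\infty([0,T]\times\mathbb R^d)$. Assume that $L_t\mathbf 1=0$ and that
$$A^{\alpha\beta}=\operatorname{diag}(a_1^{\alpha\beta},\dots,a_N^{\alpha\beta}),$$
where each $d\times d$ matrix $a_i$ is symmetric and uniformly positive definite. Call a constant *structural* if it depends only on $N$, $d$, $T$, the ellipticity constant, the coefficient bounds and the order of differentiation involved.

Let $U(t,s)$, for $s\le t$, be the solution operator of $\partial_tu=L_tu$. We use the following standard facts of linear parabolic theory (see Friedman, 1964).

- On each Sobolev space $H^m$, $U(t,s)$ is strongly continuous in $(t,s)$, with a structural bound on its norm.
- For $s<t$, it maps $L^2$ boundedly into every $H^m$. Solutions are smooth in $t>s$ with values in $H^m$.
- The same holds for $w(s)=U(t,s)^*h$, which solves $\partial_sw+L_s^*w=0$.

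A *word of length $j\ge1$ at time $t$* is a function
$$u(t)=U(t,t_j)f_j\,U(t_j,t_{j-1})f_{j-1}\cdots U(t_2,t_1)f_1\mathbf 1,\qquad0<t_1<\dots<t_j<t.$$
Here $f_1\in C_c^\infty(\mathbb R^d)$ and $f_2,\dots,f_j\in C_b^\infty(\mathbb R^d)$ are scalar functions. The only word of length $0$ is $\mathbf 1$. Every word solves the equation near time $t$. We associate three spaces with the words of length $j$:

- $\mathcal V_j(t)$, for $j\ge1$, is their closed span in $L^2(\mathbb R^d;\mathbb R^N)$.
- $E_j(t,x)\subset\mathbb R^N$ is the span of their values at $x$.
- $J_j(t,x)$ is the span of their spatial 2-jets at $x$, that is, of their lists of $x$-derivatives of order at most two.

Let $\mathcal V_\infty(t)$ be the closed span of all words of positive length. Call a closed subspace of $L^2$ a *module* if it is stable under multiplication by scalar $C_b^\infty$ functions.

**Theorem 10.** $\mathcal V_N(t)=\mathcal V_\infty(t)$ for all $t\in(0,T]$.

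We record three properties of words.

**(W1)** If $s<t$ and $g\in\mathcal V_j(s)$, then $U(t,s)g\in\mathcal V_j(t)$. Its value and 2-jet at $x$ lie in $E_j(t,x)$ and $J_j(t,x)$. This follows from the smoothing property and Sobolev embedding.

**(W2)** Let $u$ be a word of length $j-1$ at time $t$, and let $f\in C_b^\infty$, with compact support if $j=1$. Then $fu(t)=\lim_{s\uparrow t}U(t,s)fu(s)$ in every $H^m$. So $fu(t)\in\mathcal V_j(t)$, and its values and 2-jets lie in $E_j$ and $J_j$. In particular, $\mathcal V_j$ and $E_j$ increase with $j$, and $\mathcal V_\infty(t)$ is a module.

**(W3)** The dimensions of $E_j$ and $J_j$ are lower semicontinuous in $(t,x)$, because a word at time $t$ is also a word at nearby times.

### A.2 Two Uniqueness Properties

The next lemma is classical. We include its derivation because the components have different principal parts. It will be applied after reversing time.

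**Lemma 11.** Let $I$ be an open interval, and let $v$ be a smooth $\mathbb R^N$-valued function satisfying
$$\Big|\partial_tv-\sum A^{\alpha\beta}\partial_\alpha\partial_\beta v\Big|\le C\,(|v|+|\nabla v|).\tag{3}$$

(a) If (3) holds on $I\times B(y,\rho')$ and $v=0$ on $I\times B(y,\rho)$ for some $\rho\in(0,\rho')$, then $v=0$ on $I\times B(y,\rho')$.

(b) If (3) holds on $I\times\mathbb R^d$, $v\in C^1(I;H^2)$ and $v(t_1)=0$, then $v(t)=0$ for all $t\in I$ with $t<t_1$.

*Proof.* (a) We use the scalar Carleman estimate in Section 3 of Yamamoto (2009). Let $\mathcal O$ be a bounded cylinder, and let $a$ be $C^1$ and uniformly elliptic on $\overline{\mathcal O}$. Let $\psi=\psi_1(x)-\gamma(t-t_0)^2$, with $\gamma>0$, $\psi_1$ smooth and $\nabla\psi_1\ne0$ on $\overline{\mathcal O}$. For every sufficiently large $\lambda$, put $\varphi=e^{\lambda\psi}$. Then there is $C$ such that, for all large $\tau$ and all $g\in C_c^\infty(\mathcal O)$,
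$$\int(\tau|\nabla g|^2+\tau^3g^2)\,e^{2\tau\varphi}\le C\int\Big|\partial_tg-\sum a^{\alpha\beta}\partial_\alpha\partial_\beta g\Big|^2e^{2\tau\varphi}.$$

Fix $t_0\in I$ and $x_0$ with $\rho\le|x_0-y|<\rho_1<\rho'$. Take $\psi_1=\rho_1^2-|x-y|^2$. Choose $\gamma$ so large that $\{\psi\ge0\}$ is a compact subset of $I\times B(y,\rho')$, and put $\psi_0=\psi(t_0,x_0)>0$. Let $\chi$ be a smooth function of $\psi$ that equals $0$ for $\psi\le\psi_0/4$ and $1$ for $\psi\ge\psi_0/2$. The function $\chi v$ is compactly supported in a cylinder over the annulus $\rho/2<|x-y|<\rho_1$, where $\nabla\psi_1\neq0$.

Apply the estimate to each component of $\chi v$, with a common $\lambda$, and sum. For large $\tau$, the terms from the right side of (3) are absorbed. The terms containing derivatives of $\chi$ are supported in $\{\psi\le\psi_0/2\}$. Hence
$$\tau^3\int_{\{\psi>\psi_0/2\}}|v|^2e^{2\tau\varphi}\le C'\exp\big(2\tau e^{\lambda\psi_0/2}\big).$$
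Letting $\tau\to\infty$ gives $v(t_0,x_0)=0$.

(b) We use the logarithmic convexity method (Agmon and Nirenberg, 1967). The operator $\mathcal A(t)=1-\sum\partial_\alpha A^{\alpha\beta}\partial_\beta$ is symmetric. By (3), we have $v'+\mathcal Av=g$ with $\|g\|^2\le C\langle\mathcal Av,v\rangle$. While $v\ne0$, put $\Lambda=\langle\mathcal Av,v\rangle/\|v\|^2\ge1$. Since $\langle v,(\mathcal A-\Lambda)v\rangle=0$,
$$\Lambda'\|v\|^2=\langle\mathcal A'v,v\rangle-2\|(\mathcal A-\Lambda)v\|^2+2\langle g,(\mathcal A-\Lambda)v\rangle\le C\Lambda\|v\|^2.$$
So $\Lambda$ grows at most exponentially. Also $(\log\|v\|)'\ge-C\Lambda$. A solution that is nonzero at some time therefore cannot vanish at a later time. ∎

### A.3 Regular Points and Good Sets

In Sections A.3 and A.4, fix $j,r\ge1$ and $t^*\in(0,T]$, and assume that
$$\dim E_j\le r\quad\text{on }S=(0,t^*)\times\mathbb R^d.\tag{4}$$
Put $\nu=\binom{d+2}{2}$. Call $p\in S$ *regular* if $\dim E_j(p)=r$ and $\dim J_j(p)\ge r\nu$.

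By (W3) and (4), the regular points form an open set. On this set, $E_j$ is a smooth vector bundle of rank $r$, locally framed by $r$ words. Let $\Pi(t,x)$ be the orthogonal projection onto $E_j(t,x)$. Every word of length $j$ is a section of $E_j$, and the spatial 2-jets of sections form a space of dimension $r\nu$. So at a regular point, *the 2-jet of any section is the 2-jet of a linear combination of words of length $j$.*

Call an open set $\Omega$ *good* if two conditions hold. First, all its points are regular. Second, for each $s$, the space $\mathcal V_j(s)$ contains every smooth section of $E_j(s,\cdot)$ with compact support in the slice $\{x:(s,x)\in\Omega\}$.

**Lemma 12.** On the set of regular points, the following hold.

(a) $\Pi$ commutes with every $A^{\alpha\beta}$.

(b) Each derivative of $\Pi$ is bounded by a structural constant.

(c) If $w$ is smooth and $\partial_tw+L^*w=0$, then $v=\Pi w$ satisfies
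$$\Big|\partial_tv+\sum A^{\alpha\beta}\partial_\alpha\partial_\beta v\Big|\le C\,(|v|+|\nabla v|)$$
with a structural constant $C$.

*Proof.* Let $\mathcal P=\partial_t-L$. Since $(I-\Pi)\Pi=0$, the operator $\phi\mapsto(I-\Pi)\mathcal P(\Pi\phi)$ contains no time derivative of $\phi$. Its value at a point depends only on the spatial 2-jet of $\Pi\phi$. It annihilates the words of length $j$, and these realize every such jet. Therefore
$$(I-\Pi)\,\mathcal P\,\Pi=0.\tag{5}$$

The second-order coefficients in (5) give $(I-\Pi)A^{\alpha\beta}\Pi=0$. Since $A^{\alpha\beta}$ is a symmetric matrix, (a) follows.

Put $Z_\alpha=(I-\Pi)\partial_\alpha\Pi$. By (a), the first-order coefficients in (5) give
$$\sum_\alpha A^{\alpha\beta}Z_\alpha=-\tfrac12(I-\Pi)B^\beta\Pi,\qquad\beta=1,\dots,d.$$
In row $i$, this is a linear system with the uniformly positive definite matrix $a_i$. Hence $Z_\alpha$ is a polynomial in the entries of $\Pi$, with $C_b^\infty$ coefficients. Differentiating $\Pi^2=\Pi$ shows that $\partial_\alpha\Pi=Z_\alpha+Z_\alpha^\top$, so $\partial_\alpha\Pi$ has the same form. By iteration, so do all spatial derivatives of $\Pi$.

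The zeroth-order coefficient in (5) gives $(I-\Pi)\partial_t\Pi=(I-\Pi)(L\Pi)$, where $L$ acts on the columns of $\Pi$. So $\partial_t\Pi$ also has this form. Since $\Pi$ is bounded, (b) follows.

The formal adjoint of (5) is $\Pi\mathcal P^*(I-\Pi)=0$. If $\mathcal P^*w=0$, then $\Pi\mathcal P^*v=\Pi\mathcal P^*w=0$. Using $v=\Pi v$, we obtain $\mathcal P^*v=[\mathcal P^*,\Pi]v$. By (a) and (b), this commutator is a spatial operator of order at most one with bounded coefficients. This proves (c). ∎

### A.4 Propagation

The first lemma produces regular points slightly outside a good set. The second shows that the enlarged set is again good.

**Lemma 13.** There is a structural constant $\epsilon_0\in(0,1]$ with the following property. Suppose that $0<\epsilon\le\epsilon_0$, that $s+\epsilon^2<t^*$, and that $\{s\}\times B(y,\epsilon)$ lies in a good set. Then $(s+\epsilon^2,x)$ is regular whenever $|x-y|\le2\epsilon$.

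*Proof.* We first treat constant coefficients. Consider triples $(A_0,\Pi_0,z)$ in which:

- $A_0$ is a constant family of diagonal matrices satisfying our bounds and ellipticity condition;
- $\Pi_0$ is an orthogonal projection of rank $r$ that commutes with them;
- $z\in\mathbb R^d$ and $|z|\le2$.

These triples form a compact set. For $\phi\in C_c^\infty(B(0,1);\mathbb R^N)$, let
$$u_0(\tau)=\exp\Big(\tau\sum A_0^{\alpha\beta}\partial_\alpha\partial_\beta\Big)\Pi_0\phi.$$
We claim that, as $\phi$ varies, the 2-jets of $u_0(1)$ at $z$ fill the $r\nu$-dimensional space of jets with values in the range of $\Pi_0$.

That range has a basis of joint eigenvectors of the matrices $A_0^{\alpha\beta}$. Along each of them, the evolution is convolution with a nondegenerate Gaussian density $G$. If the claim failed, there would be a nonzero polynomial $q$ of degree at most two such that $q(\partial)G$ vanishes on $B(z,1)$. By analyticity, $q(\partial)G$ would vanish everywhere. Taking Fourier transforms gives $q=0$, a contradiction.

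By continuity and compactness, there are a finite set $\Phi$ of test functions and a number $\delta>0$ that work for every triple, in the following sense. The matrix of 2-jets of $u_0(1)$ at $z$, with columns indexed by $\Phi$, has its $r\nu$-th singular value at least $\delta$. The corresponding matrix of values has its $r$-th singular value at least $\delta$.

Now take $A_0=A(s,y)$ and $\Pi_0=\Pi(s,y)$, which commute by Lemma 12(a). For $\phi\in\Phi$, the section $g(x)=\Pi(s,x)\phi((x-y)/\epsilon)$ belongs to $\mathcal V_j(s)$. Put
$$\tilde u(\tau,z)=\big(U(s+\epsilon^2\tau,s)g\big)(y+\epsilon z),\qquad0\le\tau\le1.$$
This solves a parabolic system whose coefficient bounds are independent of $\epsilon$. Its coefficients differ from those of the constant system by $O(\epsilon(1+|z|))$, and their derivatives are $O(\epsilon)$.

By Lemma 12(b), $\tilde u(0)-u_0(0)=O(\epsilon)$ in each $H^m$. The functions $u_0(\tau)$ are bounded in the Schwartz space, uniformly in $\tau\in[0,1]$ and in the triple. So $\tilde u-u_0$ solves the rescaled system with a source that is $O(\epsilon)$ in each $H^m$. Duhamel's formula and Sobolev embedding give
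$$\|\tilde u(1)-u_0(1)\|_{C^2}\le C\epsilon.$$

For $\epsilon$ below a structural threshold, the two matrices built from $\tilde u(1)$ therefore have ranks at least $r\nu$ and $r$. Rescaling does not change these ranks. By (W1) and (4), the point $(s+\epsilon^2,y+\epsilon z)$ is regular. ∎

**Lemma 14.** Let $\Omega\subset\Omega'\subset S$, where $\Omega$ is good and every point of $\Omega'$ is regular. Then $\Omega'$ is good in each of the following cases.

(a) $\Omega=I\times B(y,\rho)$ and $\Omega'=I\times B(y,\rho')$.

(b) $\Omega=(s_1,s_2)\times\mathbb R^d$ and $\Omega'=(s_1,s_3)\times\mathbb R^d$.

*Proof.* Fix a time $s$ at which $\Omega'$ has a nonempty slice, and let $h\in L^2$ be orthogonal to $\mathcal V_j(s)$. For $\tau<s$, put $w(\tau)=U(s,\tau)^*h$. By (W1), $w(\tau)$ is orthogonal to $\mathcal V_j(\tau)$. Since $\Omega$ is good, $v=\Pi w$ vanishes on $\Omega\cap\{\tau<s\}$.

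By Lemma 12(c), $v$ satisfies (3) on $\Omega'\cap\{\tau<s\}$ after time is reversed. In case (a), Lemma 11(a) shows that $v$ vanishes on this set. In case (b), Lemma 12(b) shows that $v$ is $C^1$ in time with values in $H^2$, and Lemma 11(b) gives the same conclusion.

Letting $\tau\uparrow s$, we obtain $\Pi(s,\cdot)h=0$ almost everywhere on the slice of $\Omega'$. Thus every section with compact support in that slice is orthogonal to $\mathcal V_j(s)^\perp$, and so belongs to $\mathcal V_j(s)$. ∎

**Lemma 15.** Assume (4), and suppose that $\dim E_{j-1}(s_0,y)=r$ at some $(s_0,y)\in S$. Then $\mathcal V_j(s)$ is a module for every $s\in[s_0,t^*)$.

*Proof. A good neighborhood.* Choose $r$ words $u_1,\dots,u_r$ of length $j-1$ whose values are independent on a cylinder $(s_1,s_2)\times B(y,\rho)\subset S$ around $(s_0,y)$. By (W2) and (4), they frame $E_j$ there. Every compactly supported section on a slice has the form $\sum_if_iu_i$ with $f_i\in C_c^\infty$. By (W2), it lies in $\mathcal V_j$ and its jets lie in $J_j$. So the cylinder is good.

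*Extension in space.* Let $\epsilon\le\min(\epsilon_0,\rho)$ with $\epsilon^2<s_2-s_1$. Apply Lemma 13 to all balls of radius $\epsilon$ inside $B(y,\rho)$. It shows that every point of
$$(s_1+\epsilon^2,s_2)\times B(y,\rho+\epsilon)$$
is regular. By Lemma 14(a), this cylinder is good.

Repeating the step $l$ times shows that $(s_1+l\epsilon^2,s_2)\times B(y,\rho+l\epsilon)$ is good, as long as $l\epsilon^2<s_2-s_1$. Given $R>0$, take $l=\lceil R/\epsilon\rceil$ and let $\epsilon\to0$. The radius grows by at least $R$, while the time lost tends to zero. Hence $(s_1,s_2)\times\mathbb R^d$ is good.

*Extension in time.* Put $s_3=\min(s_2+\epsilon_0^2,t^*)$. Each time in $[s_2,s_3)$ equals $s+\epsilon^2$ for some $s\in(s_1,s_2)$ and some $\epsilon\le\epsilon_0$. By Lemma 13, every point of $(s_1,s_3)\times\mathbb R^d$ is regular. By Lemma 14(b), this slab is good. After finitely many repetitions, $(s_1,t^*)\times\mathbb R^d$ is good.

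For $s\in(s_1,t^*)$, the space $\mathcal V_j(s)$ now contains $\Pi\phi$ for every $\phi\in C_c^\infty$, and all its elements are sections of $E_j$. Thus $\mathcal V_j(s)=\{g\in L^2:\Pi(s,\cdot)g=g\}$, which is a module. ∎

### A.5 Counting Dimensions

*Proof of Theorem 10.* We prove the following statement by induction on $j\ge1$, for every $t^*\in(0,T]$:

> If $\dim E_j\le j$ on $(0,t^*)\times\mathbb R^d$, then $\mathcal V_j(t)=\mathcal V_\infty(t)$ for all $t\in(0,t^*]$.

The hypothesis is automatic for $j=N$, so this proves the theorem.

Let $t_*$ be the infimum of the times $s\in(0,t^*)$ at which $\dim E_{j-1}(s,x)\ge j$ for some $x$. Put $t_*=t^*$ if there is no such time. For $j=1$ we have $t_*=0$, since $E_0=\mathbb R\mathbf 1$.

If $t_*<s<t^*$, there is a point before time $s$ at which $\dim E_{j-1}\ge j$. Equality holds there, because $E_{j-1}\subset E_j$. By Lemma 15 with $r=j$, the space $\mathcal V_j(s)$ is a module.

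If $0<s\le t_*$, then $j\ge2$ and $\dim E_{j-1}\le j-1$ on $(0,t_*)\times\mathbb R^d$. The induction hypothesis gives $\mathcal V_{j-1}(s)=\mathcal V_\infty(s)$. So $\mathcal V_j(s)=\mathcal V_\infty(s)$ is again a module.

Thus $\mathcal V_j(s)$ is a module for all $s\in(0,t^*)$. A word of length $l+1>j$ at time $t\le t^*$ has the form $U(t,s)fu(s)$, where $s<t$ and $u$ has length $l$. By induction on $l$, we have $u(s)\in\mathcal V_j(s)$, and hence $fu(s)\in\mathcal V_j(s)$. By (W1), the word belongs to $\mathcal V_j(t)$. ∎

*Proof of Theorem 4.* Put $N=n+n'$. Let $L_t$ be the direct sum of the generators of $(X,M)$ and $(X',M')$ at time $T-t$. It satisfies the assumptions of Section A.1, with $a_i=\frac12\sigma\sigma^\top$ in regime $i$ and with $Q$ the block diagonal rate matrix.

Fix $t\in(0,T)$. For $g\in L^2(\mathbb R^d;\mathbb R^N)$, define
$$\ell(g)=\mathbb E\,\big(U(T,t)g\big)_{M_0}(X_0)-\mathbb E\,\big(U(T,t)g\big)_{n+M'_0}(X'_0).$$
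This functional is continuous on $L^2$, because $U(T,t)$ maps $L^2$ boundedly into the bounded continuous functions. For a word $u$ of length $j$ at time $t$, the backward Kolmogorov equation and the Markov property give
$$\ell(u(t))=\mathbb E\prod_{i=1}^jf_i(X_{T-t_i})-\mathbb E\prod_{i=1}^jf_i(X'_{T-t_i}).$$

Agreement to order $N$ implies that $\ell$ vanishes on $\mathcal V_N(t)$. By Theorem 10, it vanishes on all words at time $t$. Hence all finite dimensional distributions of $X$ and $X'$ agree at times in $(T-t,T)$. Letting $t\uparrow T$ and using path continuity gives $\mathbb P_X=\mathbb P_{X'}$. The statement about $\bar s_{2n}$ follows from Lemma 3. ∎

## Appendix B. Proof of Theorem 5 for $n\ge4$

We first construct a sequence of $n-2$ windows that reveals one direction of the hidden state only when all of them are observed. We then put one copy on each side of a middle window, and perturb the model along that direction.

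Work in $\mathbb R^n$ with standard basis $e_i$, and put
$$\Gamma=\operatorname{diag}(1,1,0,\dots,0),\qquad\zeta=e_1-e_2,\qquad\eta=e_3-e_4.$$
Then $\Gamma\zeta=\zeta$ and $\Gamma\eta=0$. In every window, $Y_j$ will indicate the regimes $\{1,2\}$.

**Available transition matrices.** If $Q$ is a rate matrix, then $e^Q$ can be realized across a gap between windows. To do so, use the rates $\gamma(t)Q$, where $\gamma\ge0$ is a smooth bump of integral one. Products of such matrices are realized by subdividing the gap.

Let $\Lambda_c=\exp\big(c(\mathbf 1\mathbf 1^\top/n-I)\big)$. It fixes $\mathbf 1$ and multiplies $\mathbf 1^\perp$ by $e^{-c}$. Suppose that $K\mathbf 1=K^\top\mathbf 1=0$ and $c\ge n\max|K_{ii'}|$. Then $K+c(\mathbf 1\mathbf 1^\top/n-I)$ is a rate matrix, and its exponential is $\Lambda_ce^K=e^K\Lambda_c$.

When $K$ is skew-symmetric, call this exponential a *mixer*. The transpose of a mixer is a mixer. Every rotation $R$ fixing $\mathbf 1$ gives a mixer $\Lambda_cR$ for large $c$.

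**Lemma 16.** There are mixers $G_1,\dots,G_{n-3}$ and a nonzero vector $\omega\perp\mathbf 1$ with the following property. For $\varepsilon\in\{0,1\}^j$, write
$$v_\varepsilon=\Gamma^{\varepsilon_j}G_{j-1}\cdots\Gamma^{\varepsilon_2}G_1\Gamma^{\varepsilon_1}\mathbf 1.$$
Then, for $\varepsilon\in\{0,1\}^{n-2}$, we have $\langle\omega,v_\varepsilon\rangle\ne0$ if and only if $\varepsilon=(1,\dots,1)$.

*Proof.* Write $v^{(j)}$ for the vector $v_{(1,\dots,1)}$ of length $j$. For $j=1,\dots,n-2$, we construct a subspace $V_j\ni\mathbf 1$ of dimension $j+1$. It will contain every other $v_\varepsilon$ of length $j$, but not $v^{(j)}$.

For $j=1$, take $V_1=\operatorname{span}(\mathbf 1,\zeta)$. It does not contain $\Gamma\mathbf 1=e_1+e_2$.

Given $V_j$ with $j\le n-3$, put
$$V_j'=\{g\in\mathbb R^n:\ g_1=g_2,\ \ g_3=\dots=g_{n-j+1}\}.$$
This space has dimension $j+1$, contains $\mathbf 1$ and is invariant under $\Gamma$. Since $n-j+1\ge4$, it is orthogonal to $\zeta$ and $\eta$.

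Choose a rotation $R$ that fixes $\mathbf 1$, maps $V_j$ onto $V_j'$, and maps the component of $v^{(j)}$ orthogonal to $V_j$ to a multiple of $\zeta+\eta$. The determinant can be made positive by choosing the sign of that multiple. Let $G_j=\Lambda_cR$ be a mixer. Then $G_jV_j=V_j'$ and
$$G_jv^{(j)}=g+b\,(\zeta+\eta)\qquad\text{for some }g\in V_j'\text{ and }b\ne0.$$

Put $V_{j+1}=V_j'+\mathbb R(\zeta+\eta)$. It contains $G_jV_j$, $\Gamma G_jV_j$ and $G_jv^{(j)}$. It does not contain $v^{(j+1)}=\Gamma g+b\zeta$. This completes the induction. Finally, $V_{n-2}$ is a hyperplane containing $\mathbf 1$, and we take $\omega$ normal to it. ∎

*Proof of Theorem 5 for $n\ge4$.* Use $m=2n-3$ windows. Let the regime be uniform in the first window, and let $H_j$ be the transition matrix between windows $j$ and $j+1$. For $\varepsilon\in\{0,1\}^m$,
$$\mathbb E\prod_{j:\,\varepsilon_j=1}Y_j=\frac1n\,\mathbf 1^\top\Gamma^{\varepsilon_1}H_1\Gamma^{\varepsilon_2}\cdots H_{m-1}\Gamma^{\varepsilon_m}\mathbf 1.\tag{6}$$
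Choose
$$(H_1,\dots,H_{n-3})=(G_1^\top,\dots,G_{n-3}^\top),\qquad(H_n,\dots,H_{m-1})=(G_{n-3},\dots,G_1).$$
With $\varepsilon'=(\varepsilon_1,\dots,\varepsilon_{n-2})$ and $\varepsilon''=(\varepsilon_m,\dots,\varepsilon_n)$, the right side of (6) becomes
$$\frac1n\big\langle v_{\varepsilon'},\,H_{n-2}\Gamma^{\varepsilon_{n-1}}H_{n-1}\,v_{\varepsilon''}\big\rangle.$$

It remains to choose the two middle matrices. Let $K=\eta\zeta^\top$. Then $K\mathbf 1=K^\top\mathbf 1=0$, $K^2=0$, $K\Gamma=K$ and $\Gamma K=0$. Consequently,
$$e^{\theta K}\,\Gamma^{\varepsilon_{n-1}}\,e^{-\theta K}=\Gamma^{\varepsilon_{n-1}}+\varepsilon_{n-1}\,\theta K.$$
Choose mixers $G_-$ and $G_+$ such that $G_-\eta$ and $G_+^\top\zeta$ are nonzero multiples of $\omega$. This is possible because $\eta$, $\zeta$ and $\omega$ all lie in $\mathbf 1^\perp$. For $\theta\in[0,1]$, put
$$H_{n-2}=G_-\Lambda_ne^{\theta K},\qquad H_{n-1}=e^{-\theta K}\Lambda_nG_+.$$
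Both are available transition matrices, since the entries of $\pm\theta K$ have absolute value at most one.

The moment (6) now equals a term independent of $\theta$, plus
$$b'\,\theta\,\varepsilon_{n-1}\,\langle\omega,v_{\varepsilon'}\rangle\,\langle\omega,v_{\varepsilon''}\rangle,$$
where $b'\ne0$ does not depend on $\theta$ or $\varepsilon$. By Lemma 16, the moment depends on $\theta$ exactly when all $m$ entries of $\varepsilon$ equal one.

The law of a family of bits is determined by its mixed moments. So every proper subvector of $Y$ has a law independent of $\theta$, while the law of $Y$ is different for each $\theta$. By Lemma 7, the processes (2) agree to order $m-1=2n-4$ and have pairwise different laws. ∎

## Appendix C. Proofs of Proposition 8 and Theorem 9

Both proofs use $m=k+1$ windows and the functions $F_j$ of Section 5.1.

*Proof of Proposition 8.* This is the usual parity construction. Let $Y_1,\dots,Y_{m-1}$ be independent fair bits. For $\theta\in\{0,1\}$, put
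$$Y_m=\theta+Y_1+\dots+Y_{m-1}\pmod2.$$
In window $j$, let the regime be the pair $(Y_j,\ Y_1+\dots+Y_j\bmod2)$. These pairs form a four-state Markov chain, which is realized by one redraw in each gap. Every proper subvector of $Y$ is uniform, while the law of $Y$ depends on $\theta$. Apply Lemma 7. ∎

*Proof of Theorem 9.* Take distinct primes $p_1,\dots,p_m$, and put
$$n_j=\prod_{i\ne j}p_i,\qquad n_*=\sum_jn_j,\qquad\Psi(t,h)=\sum_jF_j(t)\cos(n_jh).$$
For independent Brownian motions $W$ and $W'$, define
$$H_t=H_0+W'_t,\qquad X_t=W_t+\Psi(t,H_t).$$
By Itô's formula,
$$dX_t=\big(\partial_t\Psi+\tfrac12\partial_h^2\Psi\big)\,dt+dW_t+\partial_h\Psi\,dW'_t,\qquad dH_t=dW'_t.$$
The coefficients are $C_b^\infty$. The noise matrix is bounded and triangular with unit diagonal, so the equation is uniformly elliptic.

We have $X_0=0$. For $\theta\in\{0,\frac12\}$, let $H_0$ be independent of $(W,W')$, with density $(1+\theta\cos n_*h)/2\pi$ on $(0,2\pi)$. By the quantile transform, $H_0$ can be written as a smooth function of a standard Gaussian variable.

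Any $\mathbf t\in[0,T]^k$ misses some window $I_j$. Every $n_i$ with $i\ne j$ is a multiple of $p_j$. So for bounded measurable $f$, the function
$$h\mapsto\mathbb E[f(X_{\mathbf t})\mid H_0=h]$$
has period $2\pi/p_j$. Since $n_*\equiv n_j\not\equiv0\pmod{p_j}$, this function is orthogonal to $\cos n_*h$ on $(0,2\pi)$. The law of $X_{\mathbf t}$ therefore does not depend on $\theta$.

To separate the path laws, use independence of $W$ and $H$ to write
$$\mathbb E\Big[\prod_jX_{s_j}\,\Big|\,H_0=h\Big]=\sum_{\mathcal J\subset\{1,\dots,m\}}\mathbb E\Big[\prod_{j\notin\mathcal J}W_{s_j}\Big]\ \mathbb E\Big[\prod_{j\in\mathcal J}\cos(n_jH_{s_j})\,\Big|\,H_0=h\Big].$$
Each term with $\mathcal J$ proper is orthogonal to $\cos n_*h$, by the same periodicity argument. The remaining term equals
$$2^{-m}\sum_{\varepsilon\in\{\pm1\}^m}c_\varepsilon\cos\Big(h\sum_j\varepsilon_jn_j\Big),\qquad c_\varepsilon=\mathbb E\cos\Big(\sum_j\varepsilon_jn_jW'_{s_j}\Big)>0.$$
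Its coefficient of $\cos n_*h$ is positive. Hence $\mathbb E\prod_jX_{s_j}$ depends on $\theta$, and the two path laws differ. ∎
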